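# Shortest Chains of Log-Concave Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Saremi, Park and Bach showed that $X=Z+\mathcal N(0,\tau^2I)$ in $\mathbb R^d$, with $\|Z\|\le R$, can be sampled by accumulating noisy measurements, each strongly log-concave given the earlier ones. The best known number of measurements with this property is of order $\rho=R^2/\tau^2$. We show that after a change of at most $\varepsilon$ in total variation, which does not depend on $Z$, it is enough to take
$$m=\lceil 20D\log(1+\rho/D)\rceil,\qquad D=d+\log\big(\lceil\log_2(2+\rho)\rceil/\varepsilon\big).$$
Every conditional is then strongly log-concave on all of $\mathbb R^d$, for every history, with condition number at most 2. The dependence on $R/\tau$ thus drops from quadratic to logarithmic. For $\varepsilon$ below a universal constant, we prove that this length is optimal up to a universal factor, jointly in $d$, $R/\tau$ and $\varepsilon$. We also prove that, for $\rho\le d$ and fixed accuracy, adaptive anisotropic measurements save a factor of order $\log\rho$ and no more.

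## 1 Introduction

Markov chain Monte Carlo is well understood for well-conditioned log-concave densities, and it can be very slow for multimodal ones. One remedy is to replace a multimodal problem by a sequence of log-concave problems. The cost of this reduction is governed by the **length** of the sequence, which is the subject of this paper.

The starting point is the **measurement accumulation** scheme of Saremi et al. (2024). Let $X=Z+\tau G$, where $\|Z\|\le R$ and $G$ is an independent standard Gaussian. Gaussian measurements $Y_1,\dots,Y_m$ of $X$ are drawn one at a time from
$$p(y_{1:m})=\prod_{i=1}^m p(y_i\mid y_{1:i-1}).$$
Their Theorem 1 states that all factors are strongly log-concave if the common noise variance exceeds $R^2-\tau^2$. Such measurements are weak: resolving $X$ at scale $\tau$ takes about $R^2/\tau^2$ of them. Varying the noise level does not help in the worst case, because a single unlikely history can destroy log-concavity.

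We remove this obstruction with a **dither**. With probability $\varepsilon$, we add to $Z$ a Gaussian whose variance is chosen at random from a dyadic list. This places enough mass in the gaps of the support, at every scale, to control the posterior covariance at every point. The resulting length is a constant multiple of $\frac D2\log(1+\rho/D)$, the **capacity** of a Gaussian channel of dimension $D$ and total signal-to-noise ratio $\rho$.

The results are organized as follows.

- Section 2 describes measurement schedules and records why the undithered chain can need $\rho$ stages.
- Section 3 contains the main result, Theorem 1, which gives a **short chain** of exactly log-concave conditionals. It also gives the sampling algorithm.
- Section 4 proves **optimality**. Theorem 2 is a matching lower bound that covers every schedule and every log-concave approximation of the conditionals. Theorem 3 treats adaptive and anisotropic measurements.

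### 1.1 Related Work

The closest work concerns **log-concave reductions**. Besides Saremi et al. (2024), these were studied by Grenioux et al. (2024), Huang et al. (2024) and Wainwright (2026). Wainwright optimizes the noise levels and obtains, for the model above, a trajectory of length at most $7(1+\rho)$ with condition number at most 4. He asks whether the length can be bounded by a milder quantity, and whether the dependence on both $R/\tau$ and $1/\varepsilon$ can be polylogarithmic. Log-concavity of a single Gaussian convolution is studied by Bardet et al. (2018) and Brigati & Pedrotti (2024). The latter show that no tail condition short of compact support guarantees it.

A second line counts **score queries** in diffusion sampling. Benton et al. (2024) obtain nearly linear dependence on $d$. Chen et al. (2026a) obtain $\tilde O(\min\{d,\rho\})$ queries at high accuracy, using covariance bounds that hold with high probability. The optimal order is $\sqrt d$ up to logarithms (Xun & Price, 2026; Chen et al., 2026b; Wang & Zhang, 2026). Our results differ in two ways. **(I)** Our covariance bound holds at every point, as global log-concavity requires. **(II)** Our lower bounds hold when the target is fully known, and they are linear or nearly linear in $d$.

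Several ingredients are borrowed. The continuous-time description of the measurements is **stochastic localization** (Eldan, 2013; El Alaoui & Montanari, 2022). The dither is a multiscale version of the contaminated normal of Tukey (1960). Codes serve as hard instances in Xun & Price (2026). Mixtures of codebooks of different sizes, cutoffs on likelihood ratios, and step sizes chosen from the Frobenius norm of the posterior covariance appear in Chen et al. (2026b) and Wang & Zhang (2026). We use these three ideas in Theorem 3.

**Notation.** Throughout, $R,\tau>0$, $\rho=R^2/\tau^2$ and $[m]=\{1,\dots,m\}$. Total variation distance is written $\mathrm{TV}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Log-concave measures may be degenerate. We use freely that log-concavity is preserved by products, affine images, conditioning on coordinates and restriction to convex sets (Prékopa, 1973; Borell, 1974).

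## 2 Measurement schedules

Let $Y_i=X+\sigma_iG_i$ with independent standard Gaussians $G_i$. We take $\sigma_1,\dots,\sigma_{m-1}>0$ and $\sigma_m=0$, so that the last measurement is $X$ itself. Set
$$s_i=\Big(\sum_{j\le i}\sigma_j^{-2}\Big)^{-1},\qquad \overline Y_i=s_i\sum_{j\le i}\sigma_j^{-2}Y_j,\qquad t_i=\frac1{\tau^2+s_i},$$
with $s_m=0$ and $\overline Y_m=Y_m$. Choosing the noise levels is the same as choosing a *schedule* $0=t_0<t_1<\dots<t_m=\tau^{-2}$. We write $h_i=t_i-t_{i-1}$ and
$$\theta_t=tZ+B_t,$$
where $B$ is an independent standard Brownian motion.

**Proposition 1.** *The sequences $(t_i\overline Y_i)_{i\in[m]}$ and $(\theta_{t_i})_{i\in[m]}$ have the same law, and*
$$-\nabla^2_{\theta_{t_i}}\log p(\theta_{t_i}\mid\theta_{t_1},\dots,\theta_{t_{i-1}})=h_i^{-1}I-\operatorname{cov}(Z\mid\theta_{t_i}).\tag{2.1}$$

*Proof.* Given $Z$, both $\overline Y_i-Z$ and $B_{t_i}/t_i$ are centered Gaussian sequences with cross-covariance $I/t_j$ for $i\le j$. The density of $(\theta_{t_1},\dots,\theta_{t_i})$ is the Brownian density multiplied by $\mathbb E_Z\exp(\langle\theta_{t_i},Z\rangle-t_i\|Z\|^2/2)$. Differentiating its logarithm twice gives the standard identity (2.1). ∎

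Given the past, $y_i\mapsto t_i\overline y_i$ is a dilation followed by a translation. Log-concavity and condition numbers are therefore the same in the two descriptions.

**Proposition 2.** *Let $Z$ be uniform on $\{-Re_1,Re_1\}$. If every conditional is log-concave, then $m\ge\rho$.*

*Proof.* We have $\operatorname{cov}(Z\mid\theta_t=0)=R^2e_1e_1^\top$ for every $t$. By (2.1), $h_i\le R^{-2}$ for all $i$, and the $h_i$ sum to $\tau^{-2}$. ∎

This is the example for which Saremi et al. show their bound to be tight. It shows that a substantially shorter chain must allow some error.

## 3 Short chains of log-concave Markov chains

How much does an error of $\varepsilon$ buy? For $\varepsilon\in(0,1)$, put
$$n=\lceil\log_2(2+\rho)\rceil,\qquad D=d+\log(n/\varepsilon),\qquad v_j=2^{1-j}R^2/D\quad(j\in[n]).$$

**Definition 1 (Dither).** Let $S$ equal $0$ with probability $1-\varepsilon$, and equal each $v_j$ with probability $\varepsilon/n$. Define
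$$Z_\varepsilon=Z+\sqrt S\,G',\qquad X_\varepsilon=Z_\varepsilon+\tau G,$$
where $G'$ is a standard Gaussian and $Z,S,G,G'$ are independent.

**Lemma 1.** *Assume $\|Z\|\le R$ almost surely. For every $0<t\le\tau^{-2}$ and every $\theta\in\mathbb R^d$,*
$$\operatorname{cov}(Z_\varepsilon\mid tZ_\varepsilon+B_t=\theta)\preccurlyeq\frac{10R^2}{1+tR^2/D}\,I.$$

The proof is in Appendix A. Its idea is that an observation far from $Z$ is better explained by a large dither than by measurement noise. A large dither makes the posterior mean insensitive to $Z$.

**Theorem 1 (Always log-concave, at logarithmic length).** *Assume $\|Z\|\le R$ almost surely, and let*
$$m=\big\lceil20D\log(1+\rho/D)\big\rceil,\qquad t_i=\frac D{R^2}\Big((1+\rho/D)^{i/m}-1\Big).$$
*Then $\mathrm{TV}(X,X_\varepsilon)\le\varepsilon$. For the measurements of $X_\varepsilon$ under this schedule, there are numbers $\alpha_i>0$, depending only on the schedule, such that*
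$$-\alpha_iI\preccurlyeq\nabla^2_{y_i}\log p(y_i\mid y_{1:i-1})\preccurlyeq-\frac{\alpha_i}2I\qquad\text{for all }i\in[m]\text{ and all }y_{1:i}.$$

*Proof.* The first claim holds because $X_\varepsilon=X$ when $S=0$. Put $\delta=m^{-1}\log(1+\rho/D)\le1/(20D)$. Then
$$h_i=\frac D{R^2}\Big(1+\frac{t_iR^2}D\Big)(1-e^{-\delta})\le\frac{1+t_iR^2/D}{20R^2}.$$
Apply (2.1) to $Z_\varepsilon$. By Lemma 1, its right-hand side lies between $I/(2h_i)$ and $I/h_i$. Changing variables from $\theta_{t_i}$ to $y_i$ multiplies both bounds by the same positive number. ∎

**Remark 1 (The two regimes).** We always have $m\le20\rho+1$, so the limit $\varepsilon\to0$ recovers the known order $\rho$. For $\rho\gg D$, the length is of order $D\log(\rho/D)$.

**Remark 2 (Arbitrary distributions).** For any $Z$, choose $R$ with $\mathbb P(\|Z\|>R)\le\varepsilon$ and apply the theorem to $Z\mathbf 1\{\|Z\|\le R\}$. The total error is at most $2\varepsilon$. No moment or smoothness assumption is needed.

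**Remark 3 (Wasserstein accuracy).** Suppose the target is $Z$ itself, with $\|Z\|\le R$, and the desired $W_2$ error is $\eta\le R/2$. Take $\tau^2=\eta^2/(2d)$ and $\varepsilon=\eta^2/(2R^2)$. Then $\mathbb E\|X_\varepsilon-Z\|^2\le d\tau^2+\varepsilon R^2=\eta^2$, and
$$m=O\big((d+\log(R/\eta))\log(R/\eta)\big).$$
Theorem 1 and Proposition 2 of Saremi et al. (2024) guarantee this accuracy with about $dR^2/\eta^2$ measurements.

### 3.1 Example: Mixture of two Gaussians

Take $Z=\pm R$ with equal probabilities in dimension one, and let $R/\tau=10^4$. By Proposition 2, the undithered chain needs $10^8$ stages. For $\varepsilon=10^{-3}$ we have $n=27$ and $D<11.21$, so Theorem 1 uses fewer than $3600$ stages.

### 3.2 Algorithm

Let $p_s$ be the density of $Z+\mathcal N(0,sI)$. For $s\ge\tau^2$, this is a Gaussian smoothing of the law of $X$. The corresponding density for $Z_\varepsilon$ is the finite mixture
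$$p_s^\varepsilon=(1-\varepsilon)p_s+\frac\varepsilon n\sum_{j=1}^np_{s+v_j}.$$

**Algorithm 1.**

1. Set $\theta=0$.
2. For $i=1,\dots,m$, replace $\theta$ by a draw, from any log-concave sampler, of the density in $\theta'$ proportional to
$$p^\varepsilon_{1/t_i}(\theta'/t_i)\exp\Big(\frac{\|\theta'\|^2}{2t_i}-\frac{\|\theta'-\theta\|^2}{2h_i}\Big).$$
3. Return $\tau^2\theta$.

Only one vector is carried between stages. If each draw has total variation error at most $\delta$, the output is within $\varepsilon+m\delta$ of $X$.

## 4 Optimality

**Definition 2.** A *log-concave chain* is a law $Q$ on $(\mathbb R^d)^m$ given by kernels $q_i(\cdot\mid y_{1:i-1})$ that are log-concave for every history.

Let $P$ denote the law of the measurements of $X$. If some $X'$ with $\mathrm{TV}(X,X')\le\varepsilon$ has log-concave conditionals, then its measurements form a log-concave chain within $\varepsilon$ of $P$. A lower bound for log-concave chains therefore covers every possible replacement for our dither.

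Say that the posterior of $Z$ is *split at width $g$* if, for some unit vector $e$ and some $a\in\mathbb R$, the posterior law of $\langle e,Z\rangle$ gives

- mass at least $1/4$ to each of $[a-3g,a]$ and $[a+g,a+4g]$, and
- mass at most $1/100$ to $(a,a+g)$.

For $0<s<t_m$, let $s^+$ be the smallest $t_i$ exceeding $s$.

**Lemma 2.** *For $s$ in a countable subset of $(0,t_m)$, let $E_s$ be an event determined by $(\theta_t)_{t\le s}$. Suppose that on $E_s$ the posterior at time $s$ is split at some width $g$ with $g^2(s^+-s)\ge256$. Then every log-concave chain $Q$ satisfies*
$$\mathbb P\Big(\bigcup_sE_s\Big)\le100\,\mathrm{TV}(P,Q).$$

The times in this lemma need not belong to the schedule. A long stage therefore cannot hide a split that occurs inside it.

**Theorem 2 (No shorter chain).** *There are universal constants $c,\varepsilon_0>0$ with the following property. For all $d\ge1$, $R,\tau>0$ and $0<\varepsilon\le\varepsilon_0$, there is a $Z$ with $\|Z\|\le R$ such that any schedule admitting a log-concave chain $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$ has*
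$$m\ge cD\log(1+\rho/D).$$

Both proofs are in Appendix B. A Cantor measure accounts for the term $\log(n/\varepsilon)$ in $D$, including its doubly logarithmic part. A mixture of rescaled spherical codes accounts for the term $d$. The schedule is allowed to depend on the law of $Z$.

### 4.1 Adaptive and anisotropic measurements

An *adaptive design* chooses positive semidefinite matrices $H_i$, as measurable functions of the earlier observations, with $\sum_{i\le m}H_i=\tau^{-2}I$ for every history. It observes
$$U_i=H_i^{1/2}Z+\xi_i,$$
with independent standard Gaussians $\xi_i$. Now $P$ denotes the law of $U_{1:m}$. Schedules correspond to $H_i=h_iI$.

Given $Z$, the sum $\sum_iH_i^{1/2}\xi_i$ has law $\mathcal N(0,\tau^{-2}I)$. Indeed, $\prod_{j\le i}\exp(\mathrm i\langle u,H_j^{1/2}\xi_j\rangle+u^\top H_ju/2)$ is a martingale for every $u$. Hence $\tau^2\sum_iH_i^{1/2}U_i$ has the law of $X$.

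**Theorem 3 (Adaptivity saves a logarithm).**

*(a) Let $k=\min\{d,\lfloor\rho/2\rfloor\}\ge2$. There is a $Z$ with $\|Z\|\le R$ such that every adaptive design with $m$ stages and every log-concave chain $Q$ satisfy*
$$\mathrm{TV}(P,Q)\ge1-Cm\,\frac{\log k}k.$$

*(b) Let $\rho\ge2$. For every $Z$ with $\|Z\|\le R$, in any dimension, there are an adaptive design with $m\le C\rho/\log\rho$ and a log-concave chain $Q$ with $\mathrm{TV}(P,Q)\le C\rho^{-1/4}$.*

The proof is in Appendix C. For large $\rho\le d$ and fixed $\varepsilon\le\varepsilon_0$, the optimal length is therefore $\Theta(\rho)$ for schedules and $\Theta(\rho/\log\rho)$ for adaptive designs.

**Remark 4 (The price of log-concavity).** Saremi et al. leave open whether the log-concave strategy is optimal. At $\rho=d$ it needs $\Omega(d/\log d)$ stages, even with adaptivity. By contrast, $\tilde O(\sqrt d)$ exact score queries suffice to sample $X$ (Chen et al., 2026b). An implementation that spends at least one query per stage is thus suboptimal in the worst case.

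## 5 Conclusion

The shortest log-concave chain of Gaussian measurements with a fixed schedule has worst-case length $\Theta(\lceil D\log(1+\rho/D)\rceil)$. It is attained by a dither and a schedule that depend only on $d,R,\tau,\varepsilon$. The results have three limitations. **(I)** Algorithm 1 uses the smoothed densities of the dithered target, and we do not bound the cost of estimating them. **(II)** The lower bounds concern chains that approximate the joint law of the measurements. They do not apply to procedures that reproduce only the final sample. **(III)** For $\rho\gg d$, the adaptive length is determined only up to logarithmic factors.

## Appendix A Proof for Section 3

*Proof of Lemma 1.* Put $s=1/t\ge\tau^2$ and $y=\theta/t$. Thus $y$ is an observation of $Z_\varepsilon$ with noise variance $s$. Write
$$a_v=\frac s{s+v},\qquad a_*=a_{v_1}=\frac1{1+tR^2/D}.$$
Then $a_*\le a_S\le1$ and $s(1-a_*)=a_*R^2/D$. Given $(Z,S,y)$, the vector $Z_\varepsilon$ is Gaussian with covariance $s(1-a_S)I\preccurlyeq a_*R^2I$ and mean
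$$y+a_*(Z-y)+(a_S-a_*)(Z-y).\tag{A.1}$$

We bound the last term conditionally on $Z=z$ and $y$. Let $\lambda=\|z-y\|^2/(2s)$. The conditional law of $S$ is
$$\pi(v)\propto\mathbb P(S=v)\,a_v^{d/2}e^{-\lambda a_v}.$$
We claim that for each possible value $v$ of $S$ there is a $v'\in\{v_1,\dots,v_n\}$ with
$$a_{v'}\ge a_v/4,\qquad a_v-a_{v'}\ge(a_v-a_*)/2.\tag{A.2}$$
If $a_*\ge a_v/4$, take $v'=v_1$. Otherwise $v_1>s+2v$, and we let $v'$ be the smallest $v_j$ that is at least $s+2v$. Consecutive $v_j$ differ by a factor of 2, and $v_n\le2\tau^2\le2s$, so $v'\le2(s+2v)$. Hence $2(s+v)\le s+v'\le4(s+v)$, which gives (A.2).

Since $\pi(v')\le1$ and $\mathbb P(S=v')=\varepsilon/n$,
$$\pi(v)\le\frac{\pi(v)}{\pi(v')}\le\mathbb P(S=v)\,\frac{2^dn}\varepsilon\,e^{-\lambda(a_v-a_*)/2}.$$
It follows that $\mathbb E_\pi e^{\lambda(a_S-a_*)/2}\le2^dn/\varepsilon\le e^D$. By Jensen's inequality, $\lambda\,\mathbb E_\pi(a_S-a_*)\le2D$. Therefore
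$$\|z-y\|^2\,\mathbb E_\pi(a_S-a_*)^2\le2s(1-a_*)\,\lambda\,\mathbb E_\pi(a_S-a_*)\le4a_*R^2.$$

This bound is uniform in $z$. Given $y$ alone, the standard deviation of (A.1) in any unit direction is thus at most $a_*R+2\sqrt{a_*}R\le3\sqrt{a_*}R$. The law of total covariance gives $\operatorname{cov}(Z_\varepsilon\mid y)\preccurlyeq(1+9)a_*R^2I$. ∎

## Appendix B Proofs for Section 4

### B.1 Lemma 2

Express $P$ and $Q$ in the variables $\theta_{t_i}$, and extend both to continuous paths by independent Brownian bridges. This preserves their total variation distance, and $P$ becomes the law of $(\theta_t)$.

Fix $s\in[t_{i-1},t_i)$ and put $h=t_i-s$. Let $p_s$ and $q_s$ here denote the conditional laws of $\theta_{t_i}$, given the path up to $s$, under $P$ and $Q$. The measure $q_s$ is proportional to
$$\exp\Big(-\frac{\|v-\theta_s\|^2}{2h}+\frac{\|v-\theta_{t_{i-1}}\|^2}{2h_i}\Big)\,q_i(dv\mid\text{past}).$$
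It is log-concave because $h\le h_i$.

On $E_s$, consider the variable $\langle e,\theta_{t_i}-\theta_s\rangle/h$ and the intervals
$$I_-=[a-\tfrac{13}4g,\,a+\tfrac14g],\qquad I_0=(a+\tfrac14g,\,a+\tfrac34g),\qquad I_+=[a+\tfrac34g,\,a+\tfrac{17}4g].$$
Under $p_s$, this variable is $\langle e,Z\rangle$ plus an independent Gaussian of standard deviation at most $g/16$. So each of $I_\pm$ has probability at least $0.249$, and $I_0$ has probability at most $0.011$.

Under $q_s$, the variable is constant or has a unimodal density. The probability of $I_0$ is then at least one seventh of the smaller probability of $I_\pm$. With $\delta=\mathrm{TV}(p_s,q_s)$, we get $7(0.011+\delta)\ge0.249-\delta$. Hence $\delta\ge1/50$.

By monotone convergence we may assume that there are finitely many times $s$. Let $T$ be the first for which $E_s$ occurs. For any two joint laws of a pair $(U,V)$, the triangle inequality gives
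$$\mathbb E_{P_U}\mathrm{TV}(P_{V\mid U},Q_{V\mid U})\le2\,\mathrm{TV}(P_{UV},Q_{UV}).$$
Take $U$ to be $T$ together with the path up to $T$, and take $V=\theta_{T^+}$, with dummy values if no $E_s$ occurs. This gives $\mathbb P(\bigcup_sE_s)/50\le2\,\mathrm{TV}(P,Q)$. ∎

### B.2 Theorem 2

Rescale so that $R=1$ and $t_m=\rho$, and assume $\varepsilon_0\le1/200$. Put
$$L=\log(n/\varepsilon),\qquad F(k)=k\log(1+\rho/k).$$
The function $F$ is increasing and concave, with $F(0^+)=0$ and $F\le\rho$. Hence $F(D)\le F(d)+F(L)$, and $F(ak)\le aF(k)$ for $a\ge1$. It suffices to obtain the lower bounds $cF(L)$ and $cF(d)$ separately, and to keep the harder target.

**The bound $cF(L)$.** Let $Z$ have the middle-thirds Cantor law on $[0,1]$, placed on the first axis. Only the first coordinate of $\theta$ affects the posterior. Let $k\ge18$ be real, and suppose $m\le F(k)/5000$. We show that $L\le C_0k$ for a universal $C_0\ge1$.

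Call $s\in[18,\rho)$ *free* if $s^+-s\ge2304(1+s/k)$. Measure time by $ds/(1+s/k)$, so that $[0,\rho]$ has measure $F(k)$. The times that are not free have measure at most $18+2304m\le F(k)/2$.

Choose a maximal family of free times $s_1<\dots<s_r$ with $s_{j+1}\ge2s_j$. The intervals $(s_j/2,2s_j)$ cover the free times, and each has measure at most $k\log4$. So $r\ge\max\{1,\frac13\log(1+\rho/k)\}$. Since $1+\rho\le k(1+\rho/k)$, this implies
$$n\le Ckr.\tag{B.1}$$

Fix $s=s_j$. Let $g$ be the smallest of $3^{-1},3^{-2},\dots$ with $g^2(1+s/k)\ge1/9$. Then
$$g^2(s^+-s)\ge256,\qquad1\le sg^2\le k.$$
Let $E_s$ be the event that $y=\theta_s/s$ is within $1/(10sg)$ of the midpoint $z_0$ of some Cantor construction interval of length $3g$.

On $E_s$ the posterior is split at width $g$. Indeed, reflection about $z_0$ exchanges the two children of that interval and changes the likelihood $e^{-s(z-y)^2/2}$ by a factor of at most $e^{0.3}$. All construction intervals of length $3g$ have equal prior mass. The one centered at $z_0$ lies within $2g$ of $y$, while the $l$-th one on either side is at distance at least $4lg$. The other intervals therefore have total posterior mass at most $2\sum_{l\ge1}e^{-6l^2}<0.01$. Each child has posterior mass above $1/4$, and the gap between them has none.

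Let $A_j\subseteq E_{s_j}$ be the event that the defining condition holds for the interval containing $Z$. Put $\xi_j=B_{s_j}/\sqrt{s_j}$ and $\xi_0=0$. Given $Z$, the event $A_j$ asks $\xi_j$ to lie in an interval of length at least $1/(5\sqrt k)$ inside $[-2\sqrt k,2\sqrt k]$. Given $Z$ and $\xi_{1:j-1}$, the variable $\xi_j$ is Gaussian, with variance in $[1/2,1]$ and mean at most $|\xi_{j-1}|$ in absolute value. So $A_j$ has conditional probability at least $e^{-Ck}$ whenever $|\xi_{j-1}|\le\sqrt k$. The latter condition fails with probability at most $1/4$.

Lemma 2 gives $\mathbb P(\bigcup_jA_j)\le100\varepsilon\le1/2$. Decomposing according to the first $A_j$ that occurs,
$$100\varepsilon\ge r\,(1-\tfrac12-\tfrac14)\,e^{-Ck}.$$
With (B.1), this yields $e^L=n/\varepsilon\le e^{C_0k}$, as claimed.

Now take $k=L/(2C_0)$, which is at least 18 if $\varepsilon_0$ is small. The conclusion $L\le C_0k$ is false for this $k$. Hence $m>F(k)/5000\ge cF(L)$.

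**The bound $cF(d)$.** Let $k=\lfloor c_1\min\{d,\rho\}\rfloor$, where $c_1\le1/2$ is a small constant fixed below. Then $F(d)\le CF(k+1)$. If $k\le100L$, the first bound is enough. We may therefore assume $k>100L$, so that $k$ is large and $n\le e^{k/100}$.

A spherical cap $\{\langle x,e\rangle>1/2\}$ in $\mathbb R^k$ has normalized measure at most $e^{-k/8}$. Greedy selection thus gives $N=\lfloor e^{k/8}\rfloor$ unit vectors $x_1,\dots,x_N$ with pairwise inner products at most $1/2$. Let $U$ be uniform on them, and observe $\eta_t=tU+B_t$. Let $T_0$ be the first time at which some codeword has posterior weight $1/2$. We claim that
$$\mathbb P(10^{-5}k\le T_0\le2500k)\ge0.98.\tag{B.2}$$

By Doob's inequality, $\sup_{s\le t}\|B_s\|\le10\sqrt{kt}$ with probability at least $0.99$. For $t=10^{-5}k$, this event keeps every posterior weight at most $e^{2\|\eta_s\|}/N\le e^{0.064k}/N<1/2$ up to time $t$. For $t=2500k$, it gives $\langle U-x,\eta_t\rangle\ge250k$ for each codeword $x\ne U$, so the weight of $U$ exceeds $1/2$. This proves (B.2).

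Set
$$s_0=160000k,\qquad b_0^2=10^{-5}k/s_0,\qquad b_j=b_0e^{-j/(2k)},\qquad N'=\Big\lfloor k\log\frac{\rho b_0^2}{5000k}\Big\rfloor.$$
The number $b_0$ is a universal constant. For small $c_1$ we have $F(k)/2\le N'\le kn\le N$. Let $J$ be uniform on $[N']$ and independent of $U$. The target is
$$Z=(x_J/2,\ b_JU)\in\mathbb R^{2k}\subseteq\mathbb R^d,$$
and $\|Z\|\le1$.

The first block identifies $J$. Its possible values are at mutual distance at least $1/2$. By Markov's inequality, the nearest-point estimator $\hat J$ at time $s_0$ errs with probability at most $16k/s_0=10^{-4}$. Apply Doob's inequality to the martingale $\mathbb P(J\ne\hat J\mid(\theta_t)_{t\le s})$, $s\ge s_0$. With probability at least $0.98$, the true value of $J$ has posterior probability at least $0.99$ at all times $s\ge s_0$.

Let $\theta^{(2)}$ be the second block. The process $b_J\theta^{(2)}_{t/b_J^2}$ is a copy of $\eta_t$ that is independent of $J$. Define $T_0$ from it and put $T=T_0/b_J^2$. On the event in (B.2), $s_0\le T\le\rho/2$.

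Given $T_0$, the $N'$ equally likely values of $T$ form a geometric sequence with ratio $e^{1/k}$. If $T^+-T\le1024/b_J^2$, then $T^+/T\le1+1024/T_0\le e^{C/k}$. Each $t_i$ causes this for at most $C+1$ values of $J$.

Thus, with probability at least $0.96-Cm/N'$, the event in (B.2) holds, $J$ is identified, and $T^+-T>1024/b_J^2$. At rational times slightly after $T$, some codeword $x$ then has weight in $(0.4,0.6)$ conditionally on $J$. The full posterior is split in the direction $(0,x)$, with $a=g=b_J/2$. Apply Lemma 2 at the rational times, letting $E_s$ be the event that such a split holds for some codeword and some $g=b_j/2$ with $g^2(s^+-s)\ge256$. It gives $0.96-Cm/N'\le1/2$. Hence $m\ge cN'\ge cF(d)$. ∎

## Appendix C Proofs for Section 4.1

### C.1 Theorem 3(a)

Rescale so that $\tau=1$, and put $\ell=\log k$. We may assume that $k$ is large and $m\le k/\ell$, since otherwise the claim is trivial.

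**The target.** Let $\pi=\mathcal N(0,I_k)$ and $K=\lfloor k/100\rfloor$. For each *level* $a\in\{K+1,\dots,2K\}$, draw $2^a$ independent points from $\pi$, and give each the weight $2^{-a}/K$. Denote all the points by $x_j$ and their weights by $w_j$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Consider $N$ independent points from $\pi$ and a class of sets with shatter coefficient $\mathcal S$, and put $\Gamma=\log(4\mathcal S(2N)/\delta)$. With probability at least $1-\delta$, the number $N_E$ of points in each set $E$ of the class satisfies $N_E\le N\pi(E)+2\sqrt{N_E\Gamma}$. In particular, $N_E\le2N\pi(E)+4\Gamma$.

For Boolean combinations of three quadratic inequalities in $\mathbb R^k$, Sauer's lemma gives $\log\mathcal S(2N)\le Ck^2\log(2N)$. Take $\delta=1/(4K)$ at each level. Also, $\pi(\|x\|^2>2k)\le e^{-0.15k}$, and there are at most $2^{2K+1}$ points. We can therefore fix the points so that $\|x_j\|^2\le2k\le R^2$ for all $j$, and
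$$\#\{j\text{ in level }a:x_j\in E\}\le2\cdot2^a\pi(E)+Ck^3\tag{C.1}$$
for every level $a$ and every such Boolean combination $E$. Let $Z=x_J\in\mathbb R^k\subseteq\mathbb R^d$, where $\mathbb P(J=j)=w_j$.

**Cutting stages into pieces.** Each stage observes $U=Mx_J+\xi$ for a $d\times k$ matrix $M$, and the matrices $M^\top M$ sum to $I_k$. Let $b=\max\{1,\lceil\operatorname{tr}(M^\top M)/\ell\rceil\}$. Replace $U$ by the $b$ *pieces*
$$U/\sqrt b+\xi'_r-\overline{\xi'},\qquad r\in[b],$$
where the $\xi'_r$ are fresh standard Gaussians with average $\overline{\xi'}$. We do this under both $P$ and $Q$, which preserves their distance.

Under $P$, the pieces are observations with matrix $M/\sqrt b$ and independent standard noises. Under $Q$, the pieces of a stage are jointly log-concave given the earlier stages. There are at most $m+k/\ell\le k$ pieces. From now on $M$ denotes the matrix of a piece, so $\operatorname{tr}(M^\top M)\le\ell$.

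Fix a large universal integer $A\ge2$. A piece is *early* if the next $A-1$ pieces belong to the same stage, and *late* otherwise. This is determined before the piece is observed. There are at most $Am$ late pieces.

**Weights.** Let $P_0$ be the law of the pieces when the same design is applied to a signal drawn from $\pi$. Under $P_0$, the posterior before piece $i$ is $\pi_i=\mathcal N(\mu_i,\Sigma_i)$, with $I/2\preccurlyeq\Sigma_i\preccurlyeq I$. Put
$$\Lambda_i=\frac{d\pi_i}{d\pi},\qquad W_i(j)=w_j\Lambda_i(x_j),\qquad\Omega_i=\sum_jW_i(j).$$
By Bayes' rule, for any event $\mathcal H$ determined before piece $i$,
$$\mathbb P(J=j,\mathcal H)=\mathbb E_{P_0}[W_i(j)\mathbf 1_{\mathcal H}].\tag{C.2}$$
Set $w_-=k^{-38}$ and $w_+=k^{-20}$, and define the *band* $\mathcal B_i=\{j:w_-\le W_i(j)\le w_+\}$.

The function $\log\Lambda_i$ is quadratic. For every history, and every Boolean combination $E$ of two quadratic inequalities, we have
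$$\#\{j\in\mathcal B_i:x_j\in E\}\le2\pi_i(E)/w_-+k^5,\tag{C.3}$$
$$\sum_jW_i(j)\mathbf 1\{W_i(j)\le w_+,\ x_j\in E\}\le2\pi_i(E)+k^{-15},\tag{C.4}$$
$$\sum_{j\in\mathcal B_i}W_i(j)\le\frac{2(1+\log_2(w_+/w_-))}K+k^{-15}\le\frac{C\ell}k.\tag{C.5}$$

To see this, sum (C.1) over the levels. For each $u>0$,
$$\#\{j:W_i(j)\ge u,\ x_j\in E\}\le2\sum_j\pi(\{w_j\Lambda_i\ge u\}\cap E)+k^5.$$
Markov's inequality at $u=w_-$ gives (C.3), and integration over $u\in[0,w_+]$ gives (C.4). For (C.5), integrate in the same way using the sets $\{\max(u,w_-)\le w_j\Lambda_i\le w_+\}$. The main term is $\frac2K\sum_a\pi_i(w_-\le2^{-a}\Lambda_i/K\le w_+)$, and each point satisfies this condition for at most $1+\log_2(w_+/w_-)$ levels.

We will also use two Gaussian estimates. If $v$ is a centered Gaussian vector whose covariance is at most $I$ and has trace $T$, then
$$\mathbb Ee^{\|v\|^2/4}\le e^{T/2},\qquad\mathbb Ee^{-\|v\|^2/2}\le2^{-T/2}.\tag{C.6}$$

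**The true point visits the band.** Initially $W_1(J)\le2^{-K}\le w_+$. After the last piece, the sum of the vectors $M^\top U$ equals $x_J+\zeta$, where $\zeta\sim\mathcal N(0,I_k)$ given $J$. The final likelihood ratio satisfies
$$\log\Lambda(x_J)=\frac k2\log2+\frac{\|x_J+\zeta\|^2}4-\frac{\|\zeta\|^2}2\ge\frac k2\log2+\frac{\langle x_J,\zeta\rangle}2-\frac{\|\zeta\|^2}4.$$
This is at least $k/20$ with probability $1-Ce^{-ck}$. Since $w_J\ge4^{-K}/K$, the final weight of $J$ then exceeds $w_+$.

It is unlikely that the weight jumps over the band. For piece $i$, with noise $\xi$ and $v=M(x_J-\mu_i)$, comparing the two Gaussian densities of the observation gives
$$\log\frac{W_{i+1}(J)}{W_i(J)}\le\frac{\|v\|^2}2+\langle v,\xi\rangle+\frac\ell2.$$
By (C.2), (C.4) and (C.6), the probability that $W_i(J)\le w_+$ and $\|v\|^2>14\ell$ is $O(k^{-3})$. When $\|v\|^2\le14\ell$, we have $\langle v,\xi\rangle\le10\ell$ except with probability $k^{-3}$. The weight then grows by a factor less than $k^{18}=w_+/w_-$. A union bound over the pieces yields
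$$\mathbb P(J\in\mathcal B_i\text{ for some piece }i)\ge1-Ck^{-2}.\tag{C.7}$$
By (C.2) and (C.5),
$$\mathbb P(J\in\mathcal B_i\text{ for some late piece }i)\le CAm\ell/k.\tag{C.8}$$

**Early pieces.** Fix an early piece $i$ and the history before it. Put $\beta=A\ell$ and $\widetilde M=\sqrt A\,M$. Then $\widetilde M^\top\widetilde M\preccurlyeq I$, and its trace lies in $[\beta/2,\beta]$. Let $Y$ be the sum of pieces $i,\dots,i+A-1$ divided by $\sqrt A$, minus $\widetilde M\mu_i$. Under $P$,
$$Y=u_J+\xi,\qquad u_j=\widetilde M(x_j-\mu_i),$$
with a fresh standard Gaussian $\xi$. Let $p$ and $q$ be the conditional laws of $Y$ under $P$ and $Q$. The law $q$ is log-concave. Define the convex sets
$$\mathcal C=\{y:\|\widetilde M^\top y\|^2\le16\beta\},\qquad\mathcal A_j=\mathcal C\cap\{y:\langle y,u_j\rangle\ge\beta/16\}.$$

Under $\pi_i$, the vector $\widetilde M(x-\mu_i)$ has covariance at most $I$, with trace in $[\beta/4,\beta]$. By (C.6), its squared norm lies in $[\beta/8,4\beta]$ except with probability $2e^{-c\beta}$. If $\|u_j\|^2$ lies in this range, then $u_j+\xi\in\mathcal A_j$ whenever $\|\widetilde M^\top\xi\|^2\le4\beta$ and $\langle u_j,\xi\rangle\ge-\|u_j\|^2/2$. These two conditions fail with probability at most $2e^{-c\beta}$. For large $A$, (C.2) and (C.4) give
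$$\mathbb P(i\text{ early},\ J\in\mathcal B_i,\ Y\notin\mathcal A_J)\le k^{-3}.\tag{C.9}$$

We next show that $q$ cannot give much mass to many of the sets $\mathcal A_j$. For $y\in\mathcal C$, the variable $\langle y,\widetilde M(x-\mu_i)\rangle$ is centered Gaussian under $\pi_i$, with variance at most $16\beta$. For large $A$, its absolute value reaches $\beta/48$ with probability at most $w_-$. By (C.3), at most $2+k^5$ indices $j\in\mathcal B_i$ satisfy $|\langle y,u_j\rangle|\ge\beta/48$.

Suppose $q(\mathcal C)>0$, and put
$$\bar q=q(\cdot\mid\mathcal C),\qquad r_j=\bar q(|\langle y,u_j\rangle|\ge\beta/48).$$
Then $\sum_{j\in\mathcal B_i}r_j\le2+k^5$. The function $z\mapsto\bar q(\langle y,u_j\rangle\ge z)$ is log-concave, and $\beta/48$ is the midpoint of $-\beta/48$ and $\beta/16$. Hence $r_j^2\ge(1-r_j)\bar q(\mathcal A_j)$. Since also $\bar q(\mathcal A_j)\le r_j$, we get $\bar q(\mathcal A_j)\le2r_j^2$. Therefore
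$$\sum_{j\in\mathcal B_i}\sqrt{q(\mathcal A_j)}\le2k^5.\tag{C.10}$$
This is trivially true as well when $q(\mathcal C)=0$.

**A distinguishing event.** Let $\mathcal G$ be the set on which the density of $q$ is at least $k^{-3}$ times the density of $p$, both taken with respect to $p+q$. Let $\mathcal T$ be the event that $Y\in\mathcal G$ at every early piece. Since $q(\mathcal G^c)\le k^{-3}$, we have $Q(\mathcal T)\ge1-k^{-2}$.

Under $P$, given the history before an early piece, (C.10) implies
$$\mathbb P(J\in\mathcal B_i,\ Y\in\mathcal A_J\cap\mathcal G\mid\text{history})\le\sum_{j\in\mathcal B_i}\min\Big\{\frac{w_+}{\Omega_i},\,k^3q(\mathcal A_j)\Big\}\le2k^5\sqrt{\frac{w_+k^3}{\Omega_i}}.$$
The right-hand side equals $2k^{-7/2}\Omega_i^{-1/2}$. By (C.2), $\mathbb E_P\Omega_i^{-1/2}=\mathbb E_{P_0}\Omega_i^{1/2}\le1$, where the weights are frozen after the last piece. Summing over the pieces and using (C.7)–(C.9) gives
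$$P(\mathcal T)\le CAm\ell/k+Ck^{-2}.$$
Thus $\mathrm{TV}(P,Q)\ge Q(\mathcal T)-P(\mathcal T)\ge1-Cm\ell/k$. ∎

### C.2 Theorem 3(b)

Rescale so that $R=1$. By (2.1), any stage of length at most $1/2$ is strongly log-concave, so we may assume that $\rho$ is large. Divide $[0,\rho]$ into equal blocks of length $h\ge1$, where
$$10^{-4}\log\rho\le h\le2\cdot10^{-4}\log\rho.$$
Let $\Sigma\preccurlyeq I$ be the posterior covariance at the start of a block. Call the block *rough* if $\operatorname{tr}\Sigma^2>\rho^{-1/2}$.

**Rough blocks are few.** By comparison with the best linear estimator, the conditional expected trace of the posterior covariance at the end of a block is at most
$$\operatorname{tr}\big(\Sigma(I+h\Sigma)^{-1}\big)\le\operatorname{tr}\Sigma-\tfrac12\operatorname{tr}\Sigma^2.$$
The initial trace is at most 1. Telescoping shows that the expected number of rough blocks is at most $2\sqrt\rho$.

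The design cuts each of the first $\lfloor\rho^{3/4}\rfloor$ rough blocks into $\lceil2h\rceil$ equal stages, on which $Q$ uses the true conditionals. Every other block is a single stage, and the design is padded with zero matrices to a fixed length. Thus $m\le C\rho/\log\rho$. Further rough blocks occur with probability at most $2\rho^{-1/4}$, and on them $Q$ uses an arbitrary Gaussian. It remains to approximate the conditional on a block that is not rough.

**Other blocks.** Let $V,V'$ be independent draws from the centered posterior, and put $\omega=\langle V,V'\rangle$. Then $\|V\|\le2$, $|\omega|\le4$, $\mathbb E\omega=0$ and $\mathbb E\omega^2\le\rho^{-1/2}$. With respect to $\gamma=\mathcal N(0,hI)$, the centered increment of $\theta$ has density
$$f(u)=\mathbb Ee^{\langle u,V\rangle-h\|V\|^2/2}.$$

By Nelson (1973), the Ornstein–Uhlenbeck operator with correlation $63^{-1/2}$ is a contraction from $L^2(\gamma)$ to $L^{64}(\gamma)$. By positivity, the same holds for vector-valued functions. The operator maps $e^{\sqrt{63}\langle u,V\rangle-63h\|V\|^2/2}$ to $e^{\langle u,V\rangle-h\|V\|^2/2}$. Using the Frobenius norm for matrices, we obtain
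$$\|f-1\|_{64}^2\le\mathbb E[e^{63h\omega}-1],\qquad\|\nabla f\|_{64}^2\le\mathbb E[\omega e^{63h\omega}],\qquad\|\nabla^2f\|_{64}^2\le\mathbb E[\omega^2e^{63h\omega}].$$
By Taylor's formula and $\mathbb E\omega=0$, each is at most $e^{315h}\mathbb E\omega^2\le\rho^{-3/8}$. Let $\mathcal G$ be the set on which $|f-1|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are all at most $\rho^{-1/8}$. Markov's inequality gives $\gamma(\mathcal G^c)\le3\rho^{-4}$.

Put $\Phi=\log f$. For $u,v\in\mathcal G$ and large $\rho$,
$$\Phi(v)-\Phi(u)-\langle\nabla\Phi(u),v-u\rangle\le C\rho^{-1/8}\|v-u\|^2\le\frac{\|v-u\|^2}{16h}.\tag{C.11}$$
If $\|v-u\|>1$, this follows from the bounds on $f-1$ and $\nabla f$. If $\|v-u\|\le1$, it follows from $\nabla^2\Phi\preccurlyeq e^4\nabla^2f(u)/f(u)$ on the segment between the two points.

Extend $\Phi$ from $\mathcal G$ by the usual infimum of paraboloids:
$$\Psi(v)=\inf_{u\in\mathcal G}\Big[\Phi(u)+\langle\nabla\Phi(u),v-u\rangle+\frac{\|v-u\|^2}{16h}\Big].$$
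By (C.11), $\Psi=\Phi$ on $\mathcal G$. The function $\Psi(v)-\|v\|^2/(16h)$ is an infimum of affine functions, so $e^\Psi\gamma$ is strongly log-concave. Moreover,
$$-1\le\Psi(v)\le1+\frac{\operatorname{dist}(v,\mathcal G)^2}{8h}.$$
Since $\gamma(\mathcal G)\ge1/2$, Gaussian isoperimetry gives $\gamma(\operatorname{dist}(\cdot,\mathcal G)>r)\le e^{-r^2/(2h)}$. Hence $\int e^{2\Psi}d\gamma\le2e^2$, and by Cauchy–Schwarz,
$$\int|e^\Psi-f|\,d\gamma\le C\gamma(\mathcal G^c)^{1/2}\le C\rho^{-2}.$$

On this block, let $Q$ draw the centered increment from the normalization of $e^\Psi\gamma$. There are at most $\rho$ blocks, so coupling the two chains stage by stage gives
$$\mathrm{TV}(P,Q)\le2\rho^{-1/4}+C\rho^{-1}.\qquad∎$$
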